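# The Price of Symmetry in Graph and Hypergraph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Seldin and Tishby (2010) treat co-clustering and graph clustering as randomized predictors whose complexity is the mutual information between nodes and clusters. The two models differ in one constraint: graph clustering applies the same clustering to every endpoint of an edge. We determine the worst-case cost of this constraint on symmetric data, for edges with any number $d\ge2$ of endpoints.

Call the improvement of a predictor over the best constant prediction its gain. Under given information budgets, the fraction of the gain of a co-clustering that a shared clustering can always retain is exactly the value of a matching problem for $d$ i.i.d. random sets. We solve this problem in closed form for graphs, and find its optimizer for every $d$ when the co-clustering budgets are equal. With $\ln d+c$ times that common budget, the retained fraction tends to $\exp(-e^{-c})$ as $d\to\infty$.

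Budgets on the number of clusters lead to long plateaus. On some undirected graphs with asymptotically balanced binary labels, an $m\times m$ co-clustering makes no errors, while every hard or soft graph clustering with $o(m^2)$ clusters has error at least $1/4-o(1)$. Error $1/4$ is already attainable with $2m$ clusters. Finally, for the zero-one loss and symmetric data with distinct endpoints, we derive a PAC-Bayesian bound in terms of the symmetrized empirical loss. It lowers the coefficient of the information term from $1$ to $0.854$ for graphs, and to $(1+o(1))(\ln d)/d$ for large $d$.

**Keywords:** graph clustering, co-clustering, hypergraphs, mutual information, random matchings, PAC-Bayesian bounds

## 1. Introduction

When data are symmetric, it is customary to fit a symmetric model. For low-rank approximation of a matrix the spectral theorem shows that nothing is lost. Is the same true of clustering?

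Consider a radio network in which the quality of a link can be predicted from the type of transmitter at one end and the type of receiver at the other, whichever end is taken first. A co-clustering can describe the first node by its transmitter and the second by its receiver. A graph clustering has to describe each node without knowing at which end it will appear. It can record both types, which doubles the description. It can also record one type at random, which fails on half of the links. One may hope that a cleverer description does better. We show that in the worst case none does.

We work in the framework of Seldin and Tishby (2010). They evaluate co-clustering and graph clustering by the loss of predicting unseen entries, and show that generalization in both is governed by the information that clusters retain about nodes. Their co-clustering bound has one information term for each dimension. Their graph clustering bound (see also Seldin, 2010), which they note extends to hypergraphs, has a single term. To compare the two bounds one must know how much information a single clustering needs in order to do the work of $d$ separate ones. To our knowledge this question has not been asked.

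Two conversions from co-clustering to graph clustering are classical. The common refinement of the $d$ clusterings retains all the gain and may need the sum of their informations. A random assignment of one position to each node, as in Erdős and Kleitman (1968), needs their average information and retains the fraction $d!/d^d$. These conversions give two achievable points, separated by a factor of $d$ in information and by an exponential factor in gain. We determine the whole optimal curve.

In Section 2 we describe a conversion in which every node prepares for a random *set* of positions. In Section 3 we prove that this conversion is optimal in the worst case among all shared clusterings. The main step extracts such random sets from an arbitrary soft clustering. We also treat budgets on the number of clusters, and density estimation. In Section 4 we optimize the distribution of the sets and find that the true price in information is a factor of about $\ln d$, rather than $d$. In Section 5 we use the conversion to sharpen the PAC-Bayesian bound for co-clustering on symmetric data. Related work is discussed in Section 6.

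## 2. Shared Clusterings and Roles

This section defines the two models and the conversion between them. Logarithms are natural, and $[d]=\{1,..,d\}$.

### 2.1 Prediction Models

Fix $d\ge2$. A *symmetric problem* consists of a set $\mathcal X$ of $n$ nodes, a finite label space $\mathcal Y$, a loss $l(y,y')\in[0,1]$, and a distribution $p(x_1,..,x_d,y)$ that is invariant under permutations of $x_1,..,x_d$.

A *clustering* is a conditional distribution $q(c|x)$ over finitely many clusters. Its information $\bar I(q)$ is the mutual information $I(X;C)$ when $X$ is uniform over $\mathcal X$. A *co-clustering* $\mathcal Q=(q_1,..,q_d,F)$ draws its prediction from

$$q(y|x_1,..,x_d)=\sum_{c_1,..,c_d}F(y|c_1,..,c_d)\prod_{i=1}^d q_i(c_i|x_i).\tag{1}$$

We call $F$ the *table*, and write $m_i$ for the number of clusters of $q_i$. A *shared clustering* is a predictor (1) with $q_1=\dots=q_d=q$, and its information is $\bar I(q)$. For $d=2$ this is the graph clustering model of Seldin and Tishby (2010, Section 8).

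Let $L(\mathcal Q)$ be the expected loss of (1), and let $L_0$ be the expected loss of the best constant prediction. The *gain* of $\mathcal Q$ is

$$G(\mathcal Q)=L_0-L(\mathcal Q).$$

### 2.2 Random Roles

We refer to the indices of $q_1,..,q_d$ as *roles*. A *role distribution* is a distribution $\mu$ over subsets $S\subseteq[d]$. We write $\pi_i=\mu(i\in S)$. A permutation $\sigma$ is a *matching* for $S_1,..,S_d$ if $i\in S_{\sigma(i)}$ for every $i$. Define

$$\Phi(\mu)=\Pr\{S_1,..,S_d\text{ have a matching}\},\qquad S_1,..,S_d\text{ i.i.d. from }\mu.$$

For $0\le r\le d$, let $\mu_r$ draw a size from $\{\lfloor r\rfloor,\lceil r\rceil\}$ with mean $r$, and then a uniform subset of that size. For example, $\Phi(\mu_1)=d!/d^d$ and $\Phi(\mu_d)=1$.

**Lemma 1** *For every symmetric problem, co-clustering $\mathcal Q$, and role distribution $\mu$, there is a shared clustering with gain $\Phi(\mu)G(\mathcal Q)$ and information at most $\sum_i\pi_i\bar I(q_i)$. It has a symmetric table and $\sum_{S:\mu(S)>0}\prod_{i\in S}m_i$ clusters.*

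**Proof** Given a node $x$, draw $S\sim\mu$, and draw $C_i\sim q_i(\cdot|x)$ independently for $i\in S$. The new cluster is $(S,(C_i)_{i\in S})$. The set $S$ is independent of $X$, and the $C_i$ are conditionally independent given $X$. The information is therefore

$$\sum_S\mu(S)\,I\big(X;(C_i)_{i\in S}\big)\le\sum_S\mu(S)\sum_{i\in S}\bar I(q_i)=\sum_i\pi_i\bar I(q_i).$$

If the role sets of the $d$ endpoints have no matching, predict the best constant. Otherwise choose a matching $\sigma$ uniformly and apply $F$, taking its $i$-th argument from endpoint $\sigma(i)$. The role sets and $\sigma$ are independent of the data. Conditionally on them, this is the predictor $\mathcal Q$ applied to $(x_{\sigma(1)},..,x_{\sigma(d)})$, whose loss is $L(\mathcal Q)$ by symmetry. The total loss is $\Phi(\mu)L(\mathcal Q)+(1-\Phi(\mu))L_0$. ∎

## 3. The Price of Symmetry

Lemma 1 uses nothing about the data except symmetry. In this section we show that it is nevertheless optimal in the worst case.

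### 3.1 Budgets on Information

Let $I_1,..,I_d>0$ and $I\ge0$. Define

$$\Gamma(I;I_1,..,I_d)=\inf\ \sup_{\mathcal Q'}\frac{G(\mathcal Q')}{G(\mathcal Q)}.$$

The infimum is over all symmetric problems and all co-clusterings $\mathcal Q$ with $G(\mathcal Q)>0$ and $\bar I(q_i)\le I_i$. The supremum is over all shared clusterings $\mathcal Q'$ with information at most $I$. They may depend on the problem, and may use any number of clusters and any table.

**Theorem 2** *For all $d\ge2$, $I_1,..,I_d>0$, and $I\ge0$,*

$$\Gamma(I;I_1,..,I_d)=\max\Big\{\Phi(\mu):\ \sum_{i=1}^d\pi_iI_i\le I\Big\}.\tag{2}$$

*The value is unchanged if the infimum is restricted to binary labels, the zero-one loss, and hard co-clusterings with zero loss.*

**Discussion:** A shared clustering has many options that Lemma 1 ignores. It can keep a noisy or partial description for every role, encode several descriptions jointly, or disregard $\mathcal Q$ altogether. By (2), none of these improves the guarantee. The right-hand side involves only the budgets, and we evaluate it in Section 4.

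### 3.2 Budgets on the Number of Clusters

**Theorem 3** *Fix integers $1\le k<d$.*

*(a) In every symmetric problem, a co-clustering $\mathcal Q$ with $m$ clusters per role can be replaced by a shared clustering with $\binom dk m^k$ clusters and gain $\Phi(\mu_k)G(\mathcal Q)$.*

*(b) There are symmetric problems indexed by $m\to\infty$, with binary labels, the zero-one loss, and $L_0\to1/2$, in which a hard co-clustering with $m$ clusters per role has zero loss. If $M=o(m^{k+1})$, then every shared clustering with at most $M$ clusters has loss at least*

$$\tfrac12\big(1-\Phi(\mu_k)\big)-o(1)$$

*in these problems.*

**Discussion:** The guaranteed fraction of the gain is asymptotically constant from $\binom dk m^k$ clusters up to $o(m^{k+1})$ clusters. For graphs the plateau is at $1/2$. For $d=3$ there are two plateaus, at $2/9$ and $8/9$.

### 3.3 Density Estimation

In co-occurrence data there are no labels. The quality of $q_1,..,q_d$ is then measured by the multi-information

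$$\mathcal I(q_1,..,q_d)=KL\Big(p(c_1,..,c_d)\,\Big\|\prod_i p(c_i)\Big)$$

of the clusters (Dhillon et al., 2003; Seldin and Tishby, 2010, Theorem 12). The first plateau appears here too.

**Theorem 4** *Fix $d\ge2$.*

*(a) For every symmetric $p(x_1,..,x_d)$ and all $q_1,..,q_d$ with $m$ clusters each, some $q$ with $dm$ clusters satisfies $\mathcal I(q,..,q)\ge(d!/d^d)\,\mathcal I(q_1,..,q_d)$.*

*(b) There are symmetric distributions indexed by $m\to\infty$ for which hard clusterings with $m$ clusters achieve $\mathcal I(q_1,..,q_d)\ge\ln2-o(1)$, while every $q$ with at most $M=o(m^2)$ clusters has $\mathcal I(q,..,q)\le(d!/d^d)\ln2+o(1)$.*

### 3.4 A Hard Problem

All three converses use one construction. Fix $d$, and let $m_1,..,m_d\to\infty$ so that each is at most a fixed power of $m_*=\min_im_i$. The terms $o(1)$ refer to this limit and are uniform over clusterings.

The nodes are the vectors $x=(x(1),..,x(d))$ in $\mathcal A=[m_1]\times\dots\times[m_d]$. Let $u$ be the uniform distribution over tuples $\mathbf x=(x_1,..,x_d)\in\mathcal A^d$. For a function $f:\mathcal A\to\{\pm1\}$, a permutation $\sigma$, and a set $T$ of permutations, put

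$$f_\sigma(\mathbf x)=f\big(x_{\sigma(1)}(1),..,x_{\sigma(d)}(d)\big),\qquad f_T=\prod_{\sigma\in T}f_\sigma .$$

**Lemma 5** *Let $\eta=m_*^{-1/4}$. For large $m_*$ there is an $f$ such that, for every $T$, every $\sigma\in T$, every role $i$, and all nodes $x,x'$ with $x(i)\ne x'(i)$,*

$$\big|\mathbb E_{\mathbf z}\,f_T(x,\mathbf z)f_T(x',\mathbf z)\big|\le\eta .$$

*Here $x$ or $x'$ occupies position $\sigma(i)$, and $\mathbf z$ consists of independent uniform nodes in the other positions.*

The proof is in Appendix A. Fix such an $f$. Expanding the square shows that, for every distribution $\nu$ of the node in position $\sigma(i)$,

$$\mathbb E_{\mathbf z}\big(\mathbb E_{x\sim\nu}f_T(x,\mathbf z)\big)^2\le\max_a\nu\{x(i)=a\}+\eta.\tag{3}$$

Write $\mathbf X_{-j}$ for the nodes outside position $j$. Taking $\nu$ uniform in (3) gives

$$\mathbb E_u\big|\mathbb E_u[f_T|\mathbf X_{-j}]\big|=o(1)\qquad\text{for all }T\neq\emptyset\text{ and all }j.\tag{4}$$

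The hard problem has the zero-one loss, labels $y=\pm1$, and the distribution

$$p(\mathbf x,y)=\frac{u(\mathbf x)}{2Z}\prod_\sigma\big(1+yf_\sigma(\mathbf x)\big)=\frac{u(\mathbf x)}{2Z}\sum_Ty^{|T|}f_T(\mathbf x).\tag{5}$$

In words, an edge is uniform among the tuples on which all $f_\sigma$ agree, and its label is their common value. Permuting the positions permutes the $f_\sigma$, so $p$ is symmetric. By (4), the normalizing constant is $Z=1+o(1)$ and $\mathbb E_pY=o(1)$. Hence $L_0\to1/2$. The co-clustering that maps $x$ to $x(i)$ in role $i$ and uses the table $f$ has zero loss.

We now associate a role distribution with an arbitrary clustering $q$ of $\mathcal A$. Fix $0<\tau<1$, let $X$ be uniform, and let $C\sim q(\cdot|X)$. Define

$$S(x,c)=\big\{i:\ \Pr\{X(i)=x(i)\,|\,C=c\}>\tau\big\},$$

and let $\mu$ be the law of $S=S(X,C)$. We refine the cluster to $D=(C,S)$. Applying this refined clustering independently in each position gives $\mathbf D=(D_1,..,D_d)$. Under $u$ the sets $S_1,..,S_d$ are i.i.d. from $\mu$.

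**Lemma 6** *For every clustering $q$ of $\mathcal A$ the following hold.*

*(a) $\sum_i\pi_i\ln m_i\le I(X;C)+d\ln(2/\tau)$.*

*(b) If all $m_i=m$ and $q$ has at most $M$ clusters, then $\mu(|S|>k)\le2^dM(\tau m)^{-k-1}$.*

*(c) For every $T$ and every $\sigma\in T$,*

$$\mathbb E_u\Big[\big|\mathbb E_u[f_T|\mathbf D]\big|\;\mathbf 1\{\sigma\text{ is not a matching for }S_1,..,S_d\}\Big]\le d\sqrt{2^d\tau+\eta}.$$

**Lemma 7** *If $\tau\to0$, then in problem (5) every shared clustering based on $q$ has loss at least $\frac12(1-\Phi(\mu))-o(1)$.*

### 3.5 Proofs

**Proof of Lemma 6** Given $c$ and $i$, fewer than $1/\tau$ values of $X(i)$ have conditional probability above $\tau$. Therefore

$$H(X|C)\le H(S)+H(X|C,S)\le d\ln2+d\ln(1/\tau)+\sum_i(1-\pi_i)\ln m_i .$$

Subtracting this from $H(X)=\sum_i\ln m_i$ gives (a).

For the same reason, given $c$ and a set $R$ of $k+1$ roles, the fraction of nodes $x$ with $R\subseteq S(x,c)$ is at most $(\tau m)^{-k-1}$. Summing over $c$ and $R$, and using $q(c|x)\le1$, gives (b).

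For (c), if $\sigma$ is not a matching then $i\notin S_{\sigma(i)}$ for some $i$. Fix $i$, put $j=\sigma(i)$, and let $W=\mathbb E_u[f_T|D_j,\mathbf X_{-j}]$. The positions are independent under $u$, so $\mathbb E_u[f_T|\mathbf D]=\mathbb E_u[W|\mathbf D]$. By the Jensen and Cauchy–Schwarz inequalities,

$$\mathbb E_u\Big[\big|\mathbb E_u[f_T|\mathbf D]\big|\,\mathbf 1\{i\notin S_j\}\Big]\le\sqrt{\mathbb E_u\big[W^2\,\mathbf 1\{i\notin S_j\}\big]}.\tag{6}$$

Condition on $D_j=(c,S)$ with $i\notin S$. Every value of $X_j(i)$ that remains possible has probability at most $\tau$ given $c$, and so at most $\tau/\Pr(S|c)$ given $(c,S)$. By (3), the conditional mean of $W^2$ is at most $\tau/\Pr(S|c)+\eta$. Averaging with the weights $\Pr(c)\Pr(S|c)$ bounds the right side of (6) by $\sqrt{2^d\tau+\eta}$. Summing over $i$ completes the proof. ∎

**Proof of Lemma 7** Let $\phi\in[-1,1]$ be the mean predicted label given the clusters. It is a function of $\mathbf D$. Let $B$ be the event that $S_1,..,S_d$ have no matching. By (5), twice the loss is

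$$\mathbb E_p[1-Y\phi]\ \ge\ \mathbb E_p[(1-Y\phi)\mathbf 1_B]=\frac1Z\Big(\sum_{|T|\text{ even}}\mathbb E_u[f_T\mathbf 1_B]-\sum_{|T|\text{ odd}}\mathbb E_u[f_T\phi\mathbf 1_B]\Big).$$

The term $T=\emptyset$ equals $1-\Phi(\mu)$. Every other term is $o(1)$ by Lemma 6(c). There are $2^{d!}$ terms, and $Z\to1$. ∎

**Proof of Theorem 2** Lemma 1 shows that $\Gamma$ is at least the right side of (2). For the converse, let $t\to\infty$ through the integers and set

$$m_i=\big\lceil e^{(t-\sqrt t)I_i}\big\rceil,\qquad\tau=1/t.$$

Add isolated nodes to problem (5) so that $n=t|\mathcal A|$, and place them in one extra cluster in each role. The co-clustering still has zero loss. For large $t$, its information in role $i$ is at most

$$\frac{\ln(et)+\ln m_i}{t}\le I_i.$$

Now let $\mathcal Q'$ be a shared clustering with $\bar I(q)\le I$, and let $\mu$ be associated with the restriction of $q$ to $\mathcal A$. Membership in $\mathcal A$ is a function of $X$, so the chain rule gives $\bar I(q)\ge\frac1tI(X;C\,|\,X\in\mathcal A)$. By Lemma 6(a),

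$$\sum_i\pi_iI_i\le I+o(1).$$

Since $L_0\le1/2$, Lemma 7 gives

$$\frac{G(\mathcal Q')}{G(\mathcal Q)}=1-\frac{L(\mathcal Q')}{L_0}\le\Phi(\mu)+o(1).$$

Role distributions form a compact set, $\Phi$ is continuous, and every limit point of these $\mu$ is feasible in (2). This proves the converse. ∎

**Proof of Theorem 3** Part (a) is Lemma 1 with $\mu=\mu_k$.

For (b), use problem (5) with all $m_i=m$, and take $\tau=(M/m^{k+1})^{1/(2k+2)}\to0$. By Lemma 6(b), every limit point of $\mu$ is supported on sets of size at most $k$. Such a distribution has $\Phi\le\Phi(\mu_k)$ by Theorem 8 below, whose proof does not use this section. Lemma 7 gives the claim. ∎

**Proof of Theorem 4** For (a), use the clustering of Lemma 1 with $\mu=\mu_1$. The roles are independent of each other and of the nodes, and they are recorded in the clusters. Hence $\mathcal I(q,..,q)$ is the average of the multi-information conditional on the roles. With probability $d!/d^d$ the roles are distinct, and then this quantity equals $\mathcal I(q_1,..,q_d)$ by symmetry. Otherwise it is nonnegative.

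For (b), take all $m_i=m$, and let $p^+$ be (5) conditioned on $y=1$. Its density with respect to $u$ is $(1+o(1))\sum_Tf_T$, which is bounded by a constant depending on $d$.

Under $p^+$ the clusters $(X_1(1),..,X_d(d))$ always lie in $\{f=1\}$. By (4), the law of each $X_j$ is within $o(1)$ of uniform in total variation, and the uniform measure of $\{f=1\}$ is $1/2+o(1)$. The product of the cluster marginals therefore gives this set probability $1/2+o(1)$. By data processing, the multi-information is at least $\ln2-o(1)$.

Now let $q$ have at most $M=o(m^2)$ clusters, and take $\tau=(M/m^2)^{1/4}$. Among product distributions, the product of the marginals is closest to a joint distribution. Together with data processing this gives

$$\mathcal I(q,..,q)\le\mathbb E_u[\Lambda\ln\Lambda],\qquad\Lambda=\frac{p^+(\mathbf D)}{u(\mathbf D)}=(1+o(1))\sum_T\mathbb E_u[f_T|\mathbf D].$$

Let $E$ be the event that $S_1,..,S_d$ are distinct singletons. Then $u(E)=d!\prod_i\mu(\{i\})\le d!/d^d$. On $E$ there is a unique matching $\sigma$, and we put $\theta=\mathbb E_u[f_\sigma|\mathbf D]$. Off $E$ we put $\theta=0$.

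By Lemma 6(b), all $|S_j|\le1$ with probability $1-o(1)$. Lemma 6(c) then gives $\mathbb E_u|\Lambda-1-\theta|=o(1)$, and in particular $\mathbb E_u\theta=o(1)$. The function $s\ln s$ is uniformly continuous on bounded intervals, and $0\le1+\theta\le2$. Therefore

$$\mathbb E_u[\Lambda\ln\Lambda]\le\mathbb E_u[(1+\theta)\mathbf 1_E]\ln2+o(1)\le\frac{d!}{d^d}\ln2+o(1).\qquad∎$$

**Remarks:**

1. The isolated nodes in Theorem 2 serve only to rescale information. Without them, the same proof gives (2) in the limit where all budgets are multiplied by $t\to\infty$.
2. Missing entries are not essential in problem (5). One can sample all tuples of $\mathcal A^d$ uniformly, and label those on which the $f_\sigma$ disagree by a fair coin. This multiplies every gain by the same factor, so ratios of gains are unchanged.
3. Tuples with a repeated node have probability $o(1)$ in problem (5) and can be deleted.

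## 4. Optimal Role Distributions

We now evaluate (2). The first result shows that it is a convex optimization problem, and solves it for equal budgets.

**Theorem 8** *The function $\Phi^{1/d}$ is concave. For $0\le r\le d$, the distribution $\mu_r$ maximizes $\Phi$ among all role distributions with $\mathbb E|S|\le r$.*

By Theorem 2, it follows that $\Gamma(rI_1;I_1,..,I_1)=\Phi(\mu_r)$. For $r\le1$ this equals $r^dd!/d^d$. For graphs there is a closed form at all budgets.

**Theorem 9** *Let $d=2$, and let $I_h=2I_1I_2/(I_1+I_2)$ be the harmonic mean of the budgets. Then*

$$\Gamma(I;I_1,I_2)=\begin{cases}\dfrac{I^2}{2I_1I_2},&0\le I\le I_h,\\[3mm]1-\dfrac{(I_1+I_2-I)^2}{I_1^2+I_2^2},&I_h\le I\le I_1+I_2.\end{cases}$$

For hypergraphs the answer is logarithmic in $d$.

**Theorem 10** *(a) For every fixed real $c$,*

$$\lim_{d\to\infty}\Gamma\big((\ln d+c)I_1;I_1,..,I_1\big)=\exp(-e^{-c}).$$

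*(b) Let $d\ge2$ and $0<\varepsilon\le1/2$. Put $I_\Sigma=\sum_iI_i$, $w_i=I_i/I_\Sigma$, and $A=H(w)+\ln(1/\varepsilon)$, where $H$ is the entropy. The least budget $I^*$ at which $\Gamma\ge1-\varepsilon$ satisfies*

$$\tfrac15\min\{1,A/d\}\ \le\ I^*/I_\Sigma\ \le\ 16\min\{1,A/d\}.$$

**Discussion:** By Theorem 9, a graph clustering may need all of $I_1+I_2$ to match a co-clustering. At equal loss, the single information term in the graph clustering bound is therefore no saving in the worst case. For large $d$ and equal budgets the picture changes. Almost all the gain is retained with about $(\ln d)/d$ of the total information, and below this threshold almost all of it can be lost. For unequal budgets, $\ln d$ is replaced, up to constants, by the entropy of the way the information is divided among the roles.

### 4.1 Tools

We use three published results.

**Volume of a sum of simplices.** Let $\Delta_S\subset\mathbb R^d$ be the convex hull of $0$ and the unit vectors $e_i$, $i\in S$. The mixed volume of $\Delta_{S_1},..,\Delta_{S_d}$ is $1/d!$ if the sets have a matching, and $0$ otherwise (Postnikov, 2009, Section 9, applied to the sets $S_j\cup\{0\}$). Expanding the volume of a Minkowski sum gives

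$$\Phi(\mu)=d!\,\mathrm{vol}(P_\mu),\qquad P_\mu=\sum_S\mu(S)\Delta_S.\tag{7}$$

**Disjoint occurrence.** In a finite product probability space, let $E\,\square\,E'$ be the event that the values of two disjoint sets of coordinates force $E$ and $E'$, respectively. Then $\Pr(E\,\square\,E')\le\Pr(E)\Pr(E')$ (Reimer, 2000).

Take the coordinates to be $S_1,..,S_d$, and let $E_i$ be the event that some set contains $i$. If $\sigma$ is a matching, coordinate $\sigma(i)$ forces $E_i$. By induction, coordinates $\sigma(1),..,\sigma(k)$ force $(\cdots(E_1\square E_2)\cdots)\square E_k$. Hence

$$\Phi(\mu)\le\prod_{i=1}^d\big(1-(1-\pi_i)^d\big).\tag{8}$$

**Random bipartite graphs.** If each edge of the complete $d\times d$ bipartite graph is kept independently with probability $(\ln d+c)/d$, the probability of a perfect matching tends to $\exp(-2e^{-c})$ (Erdős and Rényi, 1964).

### 4.2 Proofs

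**Proof of Theorem 8** Concavity follows from (7) and the Brunn–Minkowski inequality. Since $\Phi$ is invariant under permutations of the roles, averaging $\mu$ over these permutations cannot decrease $\Phi$. We may thus assume that $S$ is uniform given its size.

The support function of $P_\mu$ in direction $v$ is

$$\mathbb E\max\Big(0,\max_{i\in S}v_i\Big)=\int_0^\infty\mu\big(S\cap\{i:v_i>s\}\ne\emptyset\big)\,ds .$$

A uniform $k$-set meets a fixed $b$-set with probability $1-\binom{d-k}{b}/\binom db$. This is nondecreasing and concave in $k\in\{0,..,d\}$. By Jensen's inequality, replacing $\mu$ by $\mu_r$ does not decrease the integrand. Hence $P_\mu\subseteq P_{\mu_r}$, and (7) completes the proof. ∎

**Proof of Theorem 9** Inclusion-exclusion over the two permutations gives $\Phi(\mu)=2\pi_1\pi_2-\mu(\{1,2\})^2$. Given $\pi_1$ and $\pi_2$, the least possible value of $\mu(\{1,2\})$ is $(\pi_1+\pi_2-1)_+$. We therefore maximize

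$$g(\pi_1,\pi_2)=2\pi_1\pi_2-(\pi_1+\pi_2-1)_+^2$$

over $[0,1]^2$, subject to $\pi_1I_1+\pi_2I_2\le I$. The case $I=0$ is immediate.

The function $g$ is continuously differentiable, and $\sqrt g$ is concave as a partial maximum of $\sqrt\Phi$. It suffices to find a point that exhausts the budget, has $g>0$, and has gradient a nonnegative multiple of $(I_1,I_2)$.

For $I\le I_h$, take $\pi_i=I/(2I_i)$, so that $\pi_1+\pi_2\le1$. For $I\ge I_h$, take

$$1-\pi_i=\frac{I_i(I_1+I_2-I)}{I_1^2+I_2^2}.$$

Then $\pi_1+\pi_2\ge1$, and in this region $g=1-(1-\pi_1)^2-(1-\pi_2)^2$. Both points meet the conditions and give the stated values. ∎

**Proof of Theorem 10** (a) Let $r=\ln d+c$. For $\mu_r$ every $\pi_i$ equals $r/d$, and $d(1-r/d)^d\to e^{-c}$. The upper bound follows from (8).

For the lower bound, fix $c'<c$. Let $\mu'$ include each role independently with probability $(\ln d+c')/d$, conditioned on the set being nonempty. Its mean size is $\ln d+c'+o(1)$, which is at most $r$ for large $d$. The $d$ sets form a random bipartite graph conditioned on having no isolated vertex on one side. This event is necessary for a matching, and its probability tends to $\exp(-e^{-c'})$. Thus

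$$\Phi(\mu')\to\frac{\exp(-2e^{-c'})}{\exp(-e^{-c'})}=\exp(-e^{-c'}).$$

Letting $c'\uparrow c$ proves (a).

(b) *Lower bound.* Suppose $\Phi(\mu)\ge1-\varepsilon$, and put $\varepsilon_i=(1-\pi_i)^d$. By (8),

$$\sum_i\varepsilon_i\le-\ln(1-\varepsilon)\le\lambda:=(2\ln2)\varepsilon.$$

Hölder's inequality gives

$$\sum_iw_i\pi_i=1-\sum_iw_i\varepsilon_i^{1/d}\ge1-e^{-A'/d},\qquad A'=\ln\frac1\lambda-(d-1)\ln\sum_iw_i^{d/(d-1)}.$$

We have $A'\ge\ln(1/\ln2)>0.36$. Using $-\ln s\ge1-s$, $1-e^{-z}\ge z-z^2/2$, and $w\ln^2w\le4/e^2$, we also have

$$A'\ge\ln\frac1\lambda+H(w)-\frac{\sum_iw_i\ln^2w_i}{2(d-1)}\ge A-0.87 .$$

Together these give $A'\ge A/4$. Finally, $1-e^{-A/(4d)}\ge\frac15\min\{1,A/d\}$.

*Upper bound.* The distribution $\mu_d$ shows that $I^*\le I_\Sigma$. Next, include the roles independently, with $1-\pi_i=(\varepsilon w_i/2)^{8/d}$. Then

$$\sum_iw_i\pi_i\le\frac8d\big(H(w)+\ln(2/\varepsilon)\big)\le\frac{16A}d .$$

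It remains to show that $\Phi\ge1-\varepsilon$. Order the roles so that $w_1\ge\dots\ge w_d$, and match the first $\lfloor d/2\rfloor$ of them greedily. At each step at least $d/2$ endpoints are free, so this fails with probability at most $\sum_i(\varepsilon w_i/2)^4\le\varepsilon/2$.

There remain $b=\lceil d/2\rceil$ endpoints and $b$ roles, and these roles have not been examined. Each has $w_i\le1/b$, so $1-\pi_i\le\xi:=(\varepsilon/(2b))^{8/d}$. By Hall's theorem, failure requires $s$ roles and $b-s+1$ endpoints with no incidence, for some $s$. Its probability is at most

$$\sum_{s=1}^b\binom bs\binom b{s-1}\xi^{s(b-s+1)}\le2\sum_{s\ge1}\big(b^2\xi^{b/2}\big)^s\le2\sum_{s\ge1}(\varepsilon^2/4)^s\le\varepsilon/2 .$$

The first inequality uses the symmetry of the summand under $s\mapsto b+1-s$. ∎

## 5. PAC-Bayesian Analysis of Co-clustering on Symmetric Data

Random roles also sharpen the analysis of the co-clustering itself, with no change to the predictor. Given $N$ i.i.d. labeled edges, let $\hat L_{\rm sym}(\mathcal Q)$ be the empirical loss averaged over the $d!$ orderings of each edge. Let $kl$ denote the divergence between Bernoulli distributions.

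**Theorem 11** *Consider a symmetric problem with the zero-one loss in which the endpoints of an edge are almost surely distinct. Fix $m_1,..,m_d$, a family $\mathcal F$ of deterministic tables, and a role distribution with $\Phi(\mu)>0$. With probability at least $1-\delta$, every co-clustering with these numbers of clusters, whose table is a mixture of members of $\mathcal F$, satisfies*

$$kl\big(\hat L_{\rm sym}(\mathcal Q)\,\|\,L(\mathcal Q)\big)\le\frac{\sum_i\pi_i\,n\bar I(q_i)+K}{\Phi(\mu)\,N},\tag{9}$$

*where*

$$K=\sum_im_i\big(1+\ln(n+1)\big)+\ln|\mathcal F|+2\ln(N+1)-\ln\delta .$$

**Remarks:**

1. In Theorem 7 of Seldin and Tishby (2010), which uses the ordinary empirical loss and needs no symmetry, the coefficient of $n\bar I(q_i)/N$ is $1$. In (9) it is $\pi_i/\Phi(\mu)$.
2. For graphs, $\mu_{\sqrt2}$ gives the coefficient $(2+\sqrt2)/4\approx0.854$, while $K$ is multiplied by about $1.21$. For large $d$, take $r=\ln d+\ln\ln d$. Then $\Phi(\mu_r)\to1$ by Theorems 8 and 10(a), and the coefficient is $(1+o(1))(\ln d)/d$.
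3. The improvement matters when the information term dominates $K$. Allowing all tables gives $\ln|\mathcal F|=(\prod_im_i)\ln|\mathcal Y|$. For large $d$ one would use a smaller family, such as tree-shaped tables.

**Proof** We use Theorem 2 of Seldin and Tishby (2010). For hypotheses that map an observation to one of three values, and a fixed prior $\mathcal P$, it states that with probability at least $1-\delta$ all posteriors $\mathcal R$ satisfy

$$KL(\hat p_{\mathcal R}\|p_{\mathcal R})\le\frac{KL(\mathcal R\|\mathcal P)+2\ln(N+1)-\ln\delta}{N}.\tag{10}$$

Here $\hat p_{\mathcal R}$ and $p_{\mathcal R}$ are the empirical and true laws of the output, averaged over $\mathcal R$.

A hypothesis specifies a role set $S_x$ for every node, a cluster for every pair $(x,i)$ with $i\in S_x$, a table in $\mathcal F$, and a permutation $\rho$. Given a labeled edge, it reorders the endpoints by $\rho$ and finds the lexicographically first matching of their role sets. If there is none, it outputs $\perp$. Otherwise it applies the table to the matched clusters and outputs the loss.

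Under both the prior and the posterior, the sets $S_x$ are i.i.d. from $\mu$, and $\rho$ is independent and uniform. The prior picks a uniform table. For each role it picks a uniform nonzero vector in $\{0,..,n\}^{m_i}$, normalizes it to a distribution $\nu_i$, and draws the clusters of that role i.i.d. from $\nu_i$. We regard these vectors as part of the hypothesis.

The posterior draws the table from the given mixture and draws the clusters independently from $q_i(\cdot|x)$. It selects the vector with entries $\lceil n\bar q_i(c)\rceil$, where $\bar q_i(c)=\frac1n\sum_xq_i(c|x)$. Then $\nu_i\ge\bar q_i\,n/(n+m_i)$, and so

$$\sum_xKL\big(q_i(\cdot|x)\|\nu_i\big)\le n\bar I(q_i)+m_i.$$

The pair $(x,i)$ receives a cluster with probability $\pi_i$. By the chain rule,

$$KL(\mathcal R\|\mathcal P)\le\sum_i\Big(\pi_i\big(n\bar I(q_i)+m_i\big)+m_i\ln(n+1)\Big)+\ln|\mathcal F|.$$

Fix an edge with distinct endpoints. Its reordered role sets are i.i.d. from $\mu$ and independent of $\rho$. The output is therefore $\perp$ with probability exactly $1-\Phi(\mu)$. Conditionally on a matching, the output is distributed as the loss of $\mathcal Q$ on a uniformly random ordering of the edge. With $\Phi=\Phi(\mu)$, this gives

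$$\hat p_{\mathcal R}=\big(1-\Phi,\ \Phi\hat L_{\rm sym},\ \Phi(1-\hat L_{\rm sym})\big),\qquad p_{\mathcal R}=\big(1-\Phi,\ \Phi L,\ \Phi(1-L)\big).$$

Their divergence is $\Phi\cdot kl(\hat L_{\rm sym}\|L)$. Substituting into (10) proves (9). ∎

## 6. Related Work

The closest question that we know of arises in decentralized detection, where sensors quantize their observations for a common decision maker. Tsitsiklis (1988) showed that identical quantizers can be suboptimal. He also showed that they attain the optimal error exponent for two hypotheses and many conditionally i.i.d. observations. Theorem 2 assumes only symmetry and gives the exact worst case for each finite $d$, under our information budgets.

In symmetric matrix factorization it is common to optimize two factors and penalize their difference (Zhu et al., 2018; Swart and Brust, 2026). Exact symmetric nonnegative tri-factorization was studied by Kokol Bukovšek and Šmigoc (2023). When the middle factor can be rescaled freely, symmetry costs at most a factor of two in dimension: one stacks $Q_1/2$ and $Q_2/2$ and uses the off-diagonal blocks $2F$ and $2F^T$. A table of probabilities cannot be doubled. Theorem 3 shows that for the randomized predictor (1) the cost becomes quadratic.

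Several of our ingredients are borrowed. The case $\mu_1$ of Lemma 1 is the random coloring argument of Erdős and Kleitman (1968). The second-moment step (3) is the argument behind the leftover hash lemma (Impagliazzo et al., 1989). Separating nearly determined coordinates from the others is familiar from communication lower bounds (Göös et al., 2016). Dietzfelbinger and Rink (2015) showed that degrees concentrated on two consecutive integers are optimal in a related matching model with uniformly chosen neighbors. Theorem 8 allows arbitrary distributions over sets and rests on the volume formula of Postnikov (2009). PAC-Bayesian bounds with symmetrized losses were considered by Lyle et al. (2020). Theorem 11 gives an explicit reduction of the complexity term for co-clustering.

## 7. Discussion and Future Work

Symmetry of the data does not justify a shared clustering by itself. In the worst case a shared clustering can do no better than let each node prepare for a random set of roles, and its performance is the probability that these sets can be matched. For graphs, matching a co-clustering may require the sum of the two informations and quadratically many clusters. For large hypergraphs, a logarithmic factor over the average information recovers nearly all the gain.

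These are worst-case statements. The hard problems are large, and their error terms contain the factor $2^{d!}$. It would be useful to know which conditions on the data make sharing free. We have not determined the constants in the transitions between the plateaus of Theorem 3. We also do not know whether the factor $\ln d$, which is necessary for representation by a shared clustering, is necessary in the generalization bound (9).

## Appendix A. Proof of Lemma 5

Let the values of $f$ be independent uniform signs. Fix $T,\sigma,i,x,x'$ as in the lemma, and put $V=\mathbb E_{\mathbf z}f_T(x,\mathbf z)f_T(x',\mathbf z)$. For a positive integer $k$ and independent copies $\mathbf z^1,..,\mathbf z^{2k}$,

$$\mathbb E_fV^{2k}=\mathbb E_{\mathbf z^1,..,\mathbf z^{2k}}\,\mathbb E_f\prod_{s=1}^{2k}f_T(x,\mathbf z^s)f_T(x',\mathbf z^s).$$

The inner expectation is at most $1$, and it vanishes if some argument of $f$ occurs exactly once in the product.

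The copies have fewer than $2kd^2$ entries $z^s_j(a)$, where $j\ne\sigma(i)$ and $a\in[d]$. Call an entry *unique* if it differs from $x(a)$, from $x'(a)$, and from all other entries in coordinate $a$.

Suppose all entries of some $\mathbf z^s$ are unique, and consider the argument of $f$ in $f_\sigma(x,\mathbf z^s)$. Since $d\ge2$, its coordinates other than $i$ identify $s$ and the values of $\sigma$ off $i$, and hence $\sigma$. Its $i$-th coordinate distinguishes $x$ from $x'$. This argument therefore occurs exactly once.

Otherwise at least $2k$ entries are not unique. Reveal the entries one at a time, after $x$ and $x'$. At least $k$ of them must repeat an earlier value in the same coordinate. Each entry does so with conditional probability at most $2kd/m_*$. Hence

$$\mathbb E_fV^{2k}\le\binom{2kd^2}{k}\Big(\frac{2kd}{m_*}\Big)^k.$$

By Markov's inequality, $\Pr\{|V|>m_*^{-1/4}\}=O(m_*^{-k/2})$ for fixed $k$ and $d$. There are at most $2^{d!}\,d!\,d\,|\mathcal A|^2$ choices of $(T,\sigma,i,x,x')$, which is bounded by a fixed power of $m_*$. A union bound with a sufficiently large constant $k$ completes the proof. ∎
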